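# Rotating Load Shedding with History-Dependent Criticality: A Constant Number of Extra Loads Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study load shedding during a sustained shortage, when the loads are indivisible, have arbitrary sizes $\ell_i$, and become more critical as their outages accumulate. Outages must then rotate, while the deficit is covered in every time slot. We prove that, for any real outage fractions $u_i\in[0,1]$, there is a periodic rotation with two properties. Load $i$ is shed at most $\lceil u_iL\rceil$ times in any $L$ consecutive slots, for all $L$ at once. The total shed power never falls below $\sum_i\ell_iu_i-\kappa\max_i\ell_i$, where $\kappa$ is an absolute constant. The first bound is the best possible for every load and every window length, and the second is the best possible up to the value of $\kappa$. Consequently, for any criticality under which more outage, or more recent outage, is worse, the optimal peak criticality is the root of a single scalar *dynamic cumulative criticality function*, up to a margin of $\kappa$ loads. The rotation has period at most three times the number of loads and is computable in randomized polynomial time. It can be set up over a time-varying communication network. The proof combines Diophantine approximation with discrepancy theory.

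## I. INTRODUCTION

Allocating a scarce resource among indivisible demands is a recurring task in power systems, communication networks and real-time computing. When generation falls short, an operator must disconnect loads, preferably the least critical ones. Aghajan, Jimenez-Aparicio, Ropp and Poveda [1] showed that, for fixed criticality values, this decision reduces to finding the root of a scalar *cumulative criticality function* (CCF). This function is a sum of regional terms, so its root can be found over a time-varying network.

They also observe that criticality may change as an outage lengthens, although their model keeps it fixed. This dependence changes the problem: batteries drain and cold stores warm up, so no single set of loads can stay disconnected. The decision becomes an infinite schedule in which all loads are coupled in every slot. Repeating the static priority rule slot by slot can be arbitrarily bad (Section V), and finding the exact optimum is NP-hard (Remark 2). We show that the reduction to one scalar root nevertheless survives, with an error that does not depend on the number of loads.

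### A. Literature Review

Rotating outages have been planned by integer programming [2], and fairness of outages has been studied in static models [3]. Duration-differentiated services [4] prescribe the total service time of a load, but not how it is spread in time.

For a single demand, the best way to spread events in time is a balanced (Sturmian) sequence [5]. Balanced sequences for several demands fit together only for very special rates [6]. For equal sizes, chairman assignment [7] and proportionate-fair scheduling [8] avoid this obstruction by weakening the guarantee. In our terms, they allow $\lceil uL\rceil+1$ outages in $L$ slots. A load that can ride through one slot may then be shed for two.

Requirements without this extra slot are the subject of pinwheel scheduling [9]. Kawamura [10] introduced the real-period version, which is equivalent to our window condition. Density thresholds and approximation schemes for it concern equal tasks on a single server [10]–[13]. Applying such thresholds server by server wastes a constant fraction of the capacity. For many servers, Bar-Noy and Ladner [14] proved that equal tasks with *integer* periods and total density $h$ need at most $h+O(\log h)$ servers. We know of no earlier bound with a constant additive loss for real periods, even when all sizes are equal.

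### B. Contributions

Our main result, Theorem 1, shows that all loads can simultaneously receive the best window guarantees that each could receive alone. The total price is a constant number of loads, for arbitrary real fractions and arbitrary sizes. Theorem 2 deduces that a dynamic CCF determines the optimal peak criticality up to this margin. It covers outage duration, sliding-window limits, backup batteries and first-order thermal models, and the dynamic CCF reduces to that of [1] for fixed criticalities.

Several ingredients come from earlier work. Merging two tasks of equal period is standard in pinwheel scheduling [10], and trading rate for timing freedom appears in [15]. We use Spencer's discrepancy theorem [16], in the spirit of discrepancy-based rounding for bin packing [17]. The new step is to find a Diophantine scale $S$ at which a bounded total sacrifice of rate buys timing freedom of order $S$. We then show that the fluctuation of the total load can be held to the same order.

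### C. Organization

Section II formulates the problem, and Section III states the algorithm and the main results. Section IV contains the analysis. Section V gives examples, and Section VI concludes. Three elementary lemmas are proved in the Appendix.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. For $x\in\mathbb R$, $\|x\|$ is the distance from $x$ to the nearest integer. The maximum norm of a vector or a bounded sequence is $|\cdot|_\infty$. A *window* is a finite set of consecutive slots in $\mathbb N$.

### B. The Rotating Load-Shedding Problem

There are $m$ loads with sizes $\ell_1,\dots,\ell_m>0$, and $\ell_{\max}=\max_i\ell_i$. A *schedule* is a family $y_i(t)\in\{0,1\}$, where $y_i(t)=1$ means that load $i$ is shed in slot $t\in\mathbb N$. We set $y_i(t)=0$ for $t\le0$. The schedule *covers* a deficit $P$ if
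$$\sum_{i=1}^m\ell_iy_i(t)\ge P\qquad\text{for all }t\in\mathbb N .$$
It covers $P$ *on average* if $\limsup_{t}\frac1t\sum_{s\le t}\sum_i\ell_iy_i(s)\ge P$. This weaker requirement would suffice with unlimited lossless storage.

### C. Incorporating History-Dependent Criticality

A *history* is a binary sequence $\omega=(\omega_1,\omega_2,\dots)$ with finitely many ones. The history of load $i$ at time $t$ is $\omega^i(t)=(y_i(t),y_i(t-1),\dots)$. Let $Y_L(\omega)=\omega_1+\dots+\omega_L$ be the number of outages in the last $L$ slots. We write $\omega\preceq\omega'$ if $Y_L(\omega)\le Y_L(\omega')$ for all $L$.

**Assumption 1.** Each load has a criticality function $C_i$ from histories to $[0,\infty)$. It vanishes on the zero history, and $\omega\preceq\omega'$ implies $C_i(\omega)\le C_i(\omega')$.

Thus, adding an outage or making one more recent never helps. We assume no convexity, continuity or finite memory. Examples are:

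(a) the fixed criticality $c_i\omega_1$ of [1];

(b) the duration $\max\{L\ge0:Y_L=L\}$ of the current outage;

(c) the number $Y_L$ of outages in the last $L$ slots;

(d) the depth of discharge $\max_{L\ge0}\{\alpha Y_L-\beta(L-Y_L)\}$ of a battery that loses $\alpha$ in each shed slot and regains $\beta$ in each served slot until it is full;

(e) the thermal deviation $\sum_k\gamma^k\omega_k=(1-\gamma)\sum_L\gamma^LY_L$, with $0<\gamma<1$;

(f) any nondecreasing function of several of these that vanishes at zero.

The *peak criticality* of load $i$ is $Z_i(y)=\sup_tC_i(\omega^i(t))$. The problem is to determine
$$z^*(P)=\inf\Big\{\max_iZ_i(y):\ y\text{ covers }P\Big\}\tag{1}$$
and a corresponding schedule. As usual, $\inf\emptyset=\infty$.

### D. Distributed Rotating Load Shedding

As in [1], the loads are partitioned among $n$ regions, each of which knows only its own loads. The regions communicate over undirected graphs $\mathcal G(k)$, where $k\in\mathbb N$ counts communication steps.

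**Assumption 2.** There is $B\in\mathbb N$ such that the union of $\mathcal G(kB+1),\dots,\mathcal G((k+1)B)$ is connected for every $k\ge0$.

## III. MAIN RESULTS

### A. Dynamic Cumulative Criticality Functions

We begin with a single load.

**Definition 1.** Let $u\in[0,1]$. A binary sequence $y(t)$, $t\in\mathbb N$, is *$u$-spread* if
$$\sum_{t\in I}y(t)\le\lceil u|I|\rceil\qquad\text{for every window }I.\tag{2}$$

A sequence with long-run fraction $u$ has, for every $L$, some window of length $L$ with at least $\lceil uL\rceil$ ones. Hence (2) cannot be improved for any window length.

For $H\in\mathbb N$, let $\omega^{u,H}$ be the history with $Y_L(\omega^{u,H})=\lceil u\min\{L,H\}\rceil$ for all $L$. For $z\ge0$, define
$$\Gamma_i(u)=\sup_HC_i(\omega^{u,H}),\qquad u_i(z)=\sup\{u\in[0,1]:\Gamma_i(u)\le z\}.$$
The next lemma, proved in the Appendix, is a peak-value counterpart of the extremal property of balanced sequences [5], [6].

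**Lemma 1.** Under Assumption 1, the following hold.

1. $\Gamma_i(u)\le z$ if and only if $u\le u_i(z)$. The function $u_i(\cdot)$ is nondecreasing and right-continuous.
2. If $y_i$ is $u$-spread, then $Z_i(y)\le\Gamma_i(u)$.
3. Every schedule satisfies $Z_i(y)\ge\Gamma_i(\bar u_i)$, where $\bar u_i=\limsup_t\frac1t\sum_{s\le t}y_i(s)$.

**Definition 2.** The *dynamic CCF* and its root are
$$F(z)=\sum_{i=1}^m\ell_i\,u_i(z),\qquad \hat z(P)=\inf\{z\ge0:F(z)\ge P\}.$$

In example (a), $u_i(z)$ is $1$ if $c_i\le z$ and $0$ otherwise, so $F$ is the CCF of [1]. In general, $F$ evaluates each load in isolation. It ignores the need to interleave the outages.

### B. A Rotating Load-Shedding Algorithm

The algorithm gives each load a *clock* $(v_i,\theta_i,\sigma_i)$, consisting of a rate $v_i\le u_i$, a phase $\theta_i$ and a slack $\sigma_i\in[0,1)$. A counter $N_i(t)$ follows the clock, and the load is shed when the counter advances. The slack allows some advances to occur early.

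---

**Algorithm 1: Rotating Load Shedding**

**Input:** sizes $\ell_i$, scaled so that $\ell_{\max}=1$, and fractions $u_i\in[0,1]$.

1. Compute the clocks, the period $Q$ and the number $D$ of Proposition 2. Put $\Phi(t)=\sum_i\ell_i(v_it+\theta_i-\frac12)$.
2. For $t=0,1,\dots,Q$:
   - Set $N_i(t)=\lfloor v_it+\theta_i\rfloor$ for all $i$.
   - Call load $i$ *eligible* if $\lfloor v_it+\theta_i+\sigma_i\rfloor>N_i(t)$.
   - Go through the eligible loads in a fixed order, adding $1$ to $N_i(t)$, for as long as $\sum_i\ell_iN_i(t)<\Phi(t)+D$.
3. Set $y_i(t)=\max\{0,N_i(t)-N_i(t-1)\}$ for $t\in[Q]$, and repeat with period $Q$.

---

Each pass through line 2 is a static priority-based selection of the kind solved in [1]. The difficulty lies in line 1, which must guarantee enough eligible loads at all times.

**Theorem 1.** There is an absolute constant $\kappa$ with the following property. For all $m$, all sizes $\ell_i>0$ and all $u_i\in[0,1]$, Algorithm 1 returns a schedule of period at most $3m$ in which every $y_i$ is $u_i$-spread and
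$$\sum_{i=1}^m\ell_iy_i(t)\ \ge\ \sum_{i=1}^m\ell_iu_i-\kappa\,\ell_{\max}\qquad\text{for all }t\in\mathbb N.$$
For rational data, it runs in expected polynomial time.

**Theorem 2.** Suppose that Assumption 1 holds, and let $P,z\ge0$.

1. If some schedule covers $P$, even only on average, with $\max_iZ_i\le z$, then $F(z)\ge P$.
2. If $F(z)\ge P+\kappa\ell_{\max}$, then some schedule of period at most $3m$ has $\max_iZ_i\le z$ and sheds an amount in $[P,P+\ell_{\max})$ in every slot.

In particular,
$$\hat z(P)\ \le\ z^*(P)\ \le\ \hat z(P+\kappa\ell_{\max}).\tag{3}$$

The conclusion is not tied to the min–max objective in (1).

**Corollary 1.** Let $y^\circ$ be any schedule that covers $P$ on average. There is a periodic schedule $y$ that covers $P-\kappa\ell_{\max}$ and satisfies $Z_i(y)\le Z_i(y^\circ)$ for every load $i$. The same $y$ works for all criticality functions satisfying Assumption 1.

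In this sense, unlimited storage would be worth at most $\kappa$ loads.

**Remark 1.** Put $q_i=1-u_i$. Theorem 1 says that capacity $\sum_i\ell_iq_i+\kappa\ell_{\max}$ suffices to serve each task $i$ at least $\lfloor q_iL\rfloor$ times in every $L$ slots. This is many-server pinwheel scheduling with real periods and arbitrary sizes. The setting of [14] has $\ell_i=1$ and $1/q_i\in\mathbb N$. There, one window length per task implies all the others. The general case cannot be obtained by rounding the periods, which may lose a constant fraction of the capacity: every $q_i>1/2$ would become $1$.

**Remark 2.** Some margin is necessary. The classical example of [18] takes three unit loads with $u=(\frac12,\frac23,1-\varepsilon)$. Suppose that at most one load is served per slot. Load 3 is served in some slot $t\ge2$. Load 1 must then be served in slots $t\pm1$, so load 2 is shed three times in a row, contradicting (2). Hence some slot sheds at most one load, and $\kappa\ge7/6$.

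Moreover, problem (1) with unit loads, $P=m-1$ and duration-based criticalities contains pinwheel scheduling. Solving it exactly is therefore NP-hard [13].

### C. Variation for Time-Varying Communication Networks

Suppose, as in [1], that all criticalities lie in a commonly known finite set $0=z_0<z_1<\dots<z_r$. Suppose also that the regions have distinct labels and know $n$, $B$, $P$ and $\ell_{\max}$. Let $F_j$ be the part of $F$ contributed by region $j$.

**Corollary 2.** Under Assumptions 1 and 2, with unrestricted message length, the regions can set up a schedule that covers $P$ in either of two ways, provided the stated root is finite.

1. In $3(n-1)B$ steps, with peak criticality at most $\hat z(P+\kappa\ell_{\max})$.
2. In $(n-1)B$ steps, disclosing only the aggregates $F_j(z_k)$, with peak criticality at most $\hat z(P+n\kappa\ell_{\max})$.

No communication is needed afterwards.

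**Remark 3.** Replace load $i$ by virtual loads of size $\ell_i(u_i(z_k)-u_i(z_{k-1}))$ and fixed criticality $z_k$, for $0\le k\le r$, where $u_i(z_{-1})=0$. Their static CCF is exactly $F$. The root can therefore also be found by any distributed method for the static problem, such as the scalar iteration of [1] under its hypotheses.

## IV. ANALYSIS AND PROOFS

Until the end of the proof of Theorem 1, we fix $u_1,\dots,u_m$ and assume $\ell_{\max}=1$.

### A. Formulation by Clocks and Auxiliary Results

**Definition 3.** A clock $(v,\theta,\sigma)\in\mathbb R\times\mathbb R\times[0,1)$ is *admissible for $u$* if
$$vL+\sigma\le\lceil uL\rceil\quad\text{for all }L\in\mathbb N,\qquad\text{and either }\sigma=0\text{ or }\sigma\le v .$$
In particular, every clock with $\sigma=0$ and $v\le u$ is admissible, even if $v<0$.

**Lemma 2.** Let $(v,\theta,\sigma)$ be admissible for $u$, and let $N(t)$, $t\ge0$, be integers with $\lfloor vt+\theta\rfloor\le N(t)\le\lfloor vt+\theta+\sigma\rfloor$. Then $y(t)=\max\{0,N(t)-N(t-1)\}$ is binary and $u$-spread.

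The proof is in the Appendix. The only deep result that we use is the following.

**Proposition 1 (Spencer [16]).** There is an absolute constant $K_0$ such that, for any $r\le d$ vectors $a_1,\dots,a_r\in[-1,1]^d$, there are signs $\varepsilon_k\in\{-1,1\}$ with $|\sum_k\varepsilon_ka_k|_\infty\le K_0\sqrt d$.

For a suitable $K_0$, the partial-coloring algorithm of Lovett and Meka [19] finds such signs in expected polynomial time. The restriction $r\le d$ is removed by a standard argument [20], recalled in the Appendix.

**Lemma 3.** Let $K=2K_0+1$. For any finite number of vectors $a_k\in[-1,1]^d$, there are signs with $|\sum_k\varepsilon_ka_k|_\infty\le K\sqrt d$. They can be found in expected polynomial time.

Rounding errors are measured by the 1-periodic function $\psi(x)=\lfloor x\rfloor-x+\frac12$. It satisfies
$$|\psi(x)|\le\tfrac12,\qquad \psi(x)+\psi(x+\tfrac12)=\psi(2x),\qquad|\psi(x)-\psi(x+\tfrac12)|=\tfrac12.\tag{4}$$
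For a clock indexed by $a$, define
$$g_a(t)=\big(\psi(v_at+\theta_a),\ \psi(v_at+\theta_a+\sigma_a)\big)\in\mathbb R^2,\qquad t\in\mathbb Z.$$

The following proposition is the core of the paper.

**Proposition 2.** There are clocks $(v_i,\theta_i,\sigma_i)$ admissible for $u_i$, a positive integer $Q\le3m$ with $Qv_i\in\mathbb Z$ for all $i$, and a number $D$, such that:

1. $\sum_i\ell_i(u_i-v_i)\le80K+370$;
2. $|\sum_i\ell_ig_i(t)|_\infty\le D$ for all $t\in\mathbb Z$;
3. either $\sum_i\ell_i\sigma_i\ge2D$ or $D=5K$.

The idea is as follows. Lowering a rate by $h$ buys slack $Sh$, unless the rate is very close to a fraction with denominator less than $S$. At every resolution, only $O(S^2)$ grid points are close to such fractions, so almost all loads at these points can be paired and run in antiphase. What remains has period $O(S^2)$, and Spencer's theorem bounds its fluctuation by $O(S)$. This is the same order as the slack. A random choice of phases would lose a logarithmic factor.

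### B. Proof of Proposition 2

Let $A=120K+444$.

**Step 1: The scale.** We claim that there are $S\in\mathbb N$ and numbers $\delta_i\ge0$ such that
$$\delta_i\le\min\{u_i,1/S\},\tag{5}$$
$$\|Lu_i\|\ge\delta_i\ \text{ for all }1\le L<S,\qquad\|Lu_i\|\le\delta_i\ \text{ for some }L\in[S],\tag{6}$$
$$A(S-1)\le\sum_i\ell_i\delta_i\le AS.\tag{7}$$

Let $d_s(u)=\min_{L\in[s]}\|Lu\|$. This is nonincreasing in $s$ and at most $u$. By Dirichlet's approximation theorem, it is also at most $1/(s+1)$. Let $S$ be the least positive integer with $\sum_i\ell_id_S(u_i)\le AS$.

If $S=1$, take $\delta_i=\|u_i\|$. If $S\ge2$, then $\sum_i\ell_id_{S-1}(u_i)>A(S-1)$. In this case take
$$\delta_i=(1-\tau)d_S(u_i)+\tau d_{S-1}(u_i),$$
with the least $\tau\in[0,1]$ for which $\sum_i\ell_i\delta_i\ge A(S-1)$. Either $\tau=0$ or equality holds, so (7) follows. The inequalities $d_S(u_i)\le\delta_i\le d_{S-1}(u_i)$ give (5) and (6).

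**Step 2: Initial rates and slacks.** For $j\ge0$, put
$$h_j=\frac{2^{-j}}{3S^2},\qquad s_j=Sh_j .$$
Let $J\ge0$ be least with $mh_J\le1$, and let $Q=1/h_J$. If $J\ge1$, then $Q<2m$. If $J=0$, then $Q=3S^2$. For $S\ge2$, (5) and (7) give $S^2\le2S(S-1)\le2m/A$. Thus $Q\le3m$ in every case.

Give load $i$ as its *level* the least $j\in\{0,\dots,J\}$ with $3s_j\le\delta_i$, and set $\sigma_i=s_j$. If there is no such $j$, give it level $J$ and set $\sigma_i=0$. For a load of level $j$, set $v_i=h_j(\lfloor u_i/h_j\rfloor-1)$. Since $\delta_i\le1/S=3s_0$, the choice of the level gives
$$\delta_i\le6s_j,\qquad\delta_i\le6\sigma_i+3s_J,\qquad u_i-2h_j<v_i\le u_i-h_j.\tag{8}$$

These rates and slacks are admissible with any phase. This is clear if $\sigma_i=0$. Otherwise $\sigma_i=s_j\le\delta_i/3$, and we check the three requirements:

- For $L<S$, (6) gives $v_iL+\sigma_i\le u_iL+\|u_iL\|\le\lceil u_iL\rceil$.
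- For $L\ge S$, (8) gives $v_iL+\sigma_i\le u_iL-Lh_j+Sh_j\le u_iL$.
- By (5) and (8), $v_i\ge\delta_i-2s_j\ge\sigma_i$.

A load of level $j$ with positive slack has $h_j\le\delta_i/(3S)$, and every other load has level $J$. Hence (7) and (8) give
$$\sum_i\ell_i(u_i-v_i)\le\frac{2A}3+2,\qquad\sum_i\ell_i\sigma_i\ge\frac{A(S-1)}6-\frac S2.\tag{9}$$

**Step 3: Each level has few rates.** Define
$$R_j=\{v\in h_j\mathbb Z:\ \|Lv\|\le8s_j\text{ for some }L\in[S]\}.$$
Since $1/h_j$ is an integer, $R_j$ is invariant under integer shifts. It has three further properties.

(R1) *A load of level $j$ has $v_i\in R_j$.* For the $L$ in the second part of (6), we have $\|Lv_i\|\le\delta_i+2Sh_j\le8s_j$.

(R2) *$R_j$ has at most $17S^2$ elements modulo $1$.* Modulo $1$, each element lies within $8s_j/L$ of a fraction $r/L$ with $0\le r<L\le S$. Such an interval contains at most $16S/L+1$ multiples of $h_j$. The total is at most $\sum_{L\le S}(16S+L)\le17S^2$.

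(R3) *Let $j\ge1$ and $v\in R_j$. Then $2v\in R_{j-1}$. Also, whichever of $v$ and $v-h_j$ is a multiple of $h_{j-1}$ lies in $R_{j-1}$.* Indeed, if $\|Lv\|\le8s_j$, then $\|2Lv\|\le16s_j=8s_{j-1}$ and $\|L(v-h_j)\|\le9s_j\le8s_{j-1}$.

**Step 4: Pairing.** We build a binary forest whose leaves are the loads. Each node $a$ has a size $\ell_a\in(0,1]$, a rate $v_a$ and a slack $\sigma_a$. A node $c$ with children $a,b$ will always satisfy
$$\ell_c=\tfrac12(\ell_a+\ell_b),\qquad v_a-v_b\in\mathbb Z,\qquad v_c=v_a+v_b,\qquad\sigma_a=\sigma_b=\tfrac12\sigma_c.\tag{10}$$
Initially every load is a root. We maintain that a root of level $j$ has its rate in $R_j$ and its slack in $\{0,s_j\}$.

For $j=J,J-1,\dots,1$, perform the following *stage $j$*. Let $b_j=\lceil2^{3j/4}\rceil$. The *type* of a root $a$ of level $j$ is the triple
$$\big(v_a\bmod1,\ \sigma_a,\ \lceil b_j\ell_a\rceil\big).$$

- Pair off roots of level $j$ and equal type, until at most one of each type is left. Give each pair a parent according to (10). The parent is a root of level $j-1$.
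- For each unpaired root $a$ of level $j$, choose $\Delta\in\{0,h_j\}$ with $v_a-\Delta\in h_{j-1}\mathbb Z$. For every $k\ge0$, lower the rate of each node at depth $k$ in its tree by $2^{-k}\Delta$. Set all slacks in this tree to zero, and give $a$ level $j-1$.

Both operations preserve (10). By (R3), they preserve the condition on roots. After stage 1, all roots have level $0$.

*Admissibility.* A leaf whose final slack is positive has never been modified. Every other leaf has slack zero and rate at most $u_i$. So all final clocks are admissible.

*Losses.* Suppose that leaf $i$ has depth $k_i$ in the tree of a root $a$. By (10), $\ell_a=\sum_i2^{-k_i}\ell_i$ and $\sigma_i=2^{-k_i}\sigma_a$. Treating an unpaired root at stage $j$ therefore reduces $\sum_i\ell_iv_i$ by $\ell_a\Delta\le h_j$. It reduces $\sum_i\ell_i\sigma_i$ by $\ell_a\sigma_a\le s_j$.

By (R2), there are at most $34S^2b_j$ types, of which at most $17S^2b_j$ have positive slack. Moreover, $\sum_{j\ge1}2^{-j/4}<5.29$, so $\sum_{j\ge1}2^{-j}b_j<6.29$. The two total reductions are thus at most $\frac{34}3\cdot6.29<72$ and $\frac{17}3\cdot6.29\,S<36S$. Together with (9), the final rates and slacks satisfy
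$$\sum_i\ell_i(u_i-v_i)\le\frac{2A}3+74=80K+370,\qquad\sum_i\ell_i\sigma_i\ge\frac{A(S-1)}6-37S.\tag{11}$$
This proves item 1. Put $D=5KS$. If $S\ge2$, the last bound in (11) is at least $(A/12-37)S=2D$. If $S=1$, then $D=5K$. This proves item 3.

*Periods.* We claim that a node that was at some time a root of level $j$ has its final rate in $h_j\mathbb Z$. Its rate was in $h_j\mathbb Z$ at that time. Each stage increases its depth by at most one, so at the start of a stage $j'\le j$ its depth is some $k\le j-j'$. That stage lowers its rate by $0$ or by $2^{-k}h_{j'}=2^{j-j'-k}h_j$, which proves the claim. In particular, $Qv_i\in\mathbb Z$ for every load.

From now on, all rates and slacks are fixed. It remains to choose the phases.

**Step 5: Phases of the roots.** For a root $c$, an integer $k\ge0$ and $\theta\in\mathbb R$, let $g_c^k[\theta]$ be the sequence
$$t\mapsto2^{-k}\Big(\psi\big(2^k(v_ct+\theta)\big),\ \psi\big(2^k(v_ct+\theta+\sigma_c)\big)\Big).$$
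Since $v_c\in h_0\mathbb Z$, this sequence has period $3S^2$, and we regard it as a vector of dimension $6S^2$. By (4), the two vectors $g_c^{k-1}[\theta]$ and $g_c^{k-1}[\theta+2^{-k}]$ have the form $g_c^k[\theta]\pm e$ with $|e|_\infty=2^{-k-1}$.

Let $k_0=\lceil\log_2m\rceil$, and start with $\theta_c=0$ for every root. Then $|\sum_c\ell_cg_c^{k_0}[\theta_c]|_\infty\le\frac12$. For $k=k_0,\dots,1$, either keep $\theta_c$ or add $2^{-k}$ to it, and pass from $g_c^k$ to $g_c^{k-1}$. This is a choice of one sign per root. By Lemma 3, the signs can be chosen so that the weighted sum changes by at most $2^{-k-1}K\sqrt6\,S$. Since $g_c^0[\theta_c]=g_c$, we obtain
$$\Big|\sum_{c\text{ root}}\ell_cg_c\Big|_\infty\le\frac12+\frac12K\sqrt6\,S.\tag{12}$$

**Step 6: Phases of the other nodes.** We treat the stages in the order $j=1,\dots,J$. Let $c$ be a node created at stage $j$, with children $a,b$. Its phase is already fixed, because $c$ is either a root or a child of a node created at a stage $j'<j$.

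Give the children the phases $\theta_c/2$ and $\theta_c/2+1/2$, in an order to be chosen. By (4) and (10), $g_a+g_b=g_c$ for either order. Hence
$$\ell_ag_a+\ell_bg_b=\ell_cg_c+e_c,\qquad e_c=\tfrac12(\ell_a-\ell_b)(g_a-g_b).\tag{13}$$
The children have the same slack and the same rate modulo $1$. Exchanging their phases therefore exchanges $g_a$ and $g_b$, which changes the sign of $e_c$.

The children had equal type at stage $j$, so $|\ell_a-\ell_b|\le1/b_j$. By (4), $|e_c|_\infty\le\frac14\,2^{-3j/4}$. By the claim on periods in Step 4, $e_c$ has period $1/h_j$, so it is a vector of dimension $6\cdot2^jS^2$. Lemma 3 now lets us choose the orders so that
$$\Big|\sum_{c\text{ created at stage }j}e_c\Big|_\infty\le\tfrac14\,2^{-3j/4}\,K\sqrt{6\cdot2^j}\,S=\tfrac14\,2^{-j/4}K\sqrt6\,S.\tag{14}$$

Summing (13) over all internal nodes gives
$$\sum_{i=1}^m\ell_ig_i=\sum_{c\text{ root}}\ell_cg_c+\sum_{c\text{ internal}}e_c .$$
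By (12) and (14),
$$\Big|\sum_{i=1}^m\ell_ig_i\Big|_\infty\le\frac12+\Big(\frac12+\frac{5.29}4\Big)\sqrt6\,KS\le\frac12+4.5\,KS\le D.$$
This proves item 2 and completes the proof. ∎

### C. Proof of Theorem 1

Apply line 2 of Algorithm 1 to every $t\ge0$. Replacing $t$ by $t+Q$ adds the integer $Qv_i$ to both floors of load $i$, and adds $\sum_i\ell_iQv_i$ to $\Phi$. The same counters are therefore incremented at times $t$ and $t+Q$. So $y_i(t)=\max\{0,N_i(t)-N_i(t-1)\}$ has period $Q$ and agrees with the output of the algorithm. By Lemma 2, each $y_i$ is binary and $u_i$-spread.

Since $\lfloor x\rfloor=x-\frac12+\psi(x)$, item 2 of Proposition 2 gives
$$\Big|\sum_i\ell_i\lfloor v_it+\theta_i\rfloor-\Phi(t)\Big|\le D,\qquad\sum_i\ell_i\lfloor v_it+\theta_i+\sigma_i\rfloor\ge\Phi(t)+\sum_i\ell_i\sigma_i-D.\tag{15}$$
Let $E(t)=\sum_i\ell_iN_i(t)-\Phi(t)$. Before the increments, $E(t)\in[-D,D]$. Each increment adds at most $1$ and is made only while $E(t)<D$. Hence $E(t)\in[-D,D+1)$ at the end.

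If $\sum_i\ell_i\sigma_i\ge2D$, then (15) shows that incrementing all eligible counters would give $E(t)\ge D$. In this case $E(t)\in[D,D+1)$ at the end. Otherwise $D=5K$, by item 3. In both cases $|E(t)-E(t-1)|\le10K+1$. Using item 1,
$$\sum_i\ell_iy_i(t)\ \ge\ \sum_i\ell_iv_i+E(t)-E(t-1)\ \ge\ \sum_i\ell_iu_i-(90K+371).$$
So we may take $\kappa=90K+371$.

Finally, $S=O(\sqrt m)$ and $J,k_0=O(\log(m+1))$. The construction uses Lemma 3 at most $J+k_0$ times, each time with at most $m$ vectors of dimension at most $2Q\le6m$. All other operations take polynomial time. ∎

### D. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Suppose that $y$ covers $P$ on average and $\max_iZ_i(y)\le z$. Then $\sum_i\ell_i\bar u_i\ge P$. By Lemma 1, $\Gamma_i(\bar u_i)\le z$, so $\bar u_i\le u_i(z)$. Hence $F(z)\ge P$.

Conversely, suppose that $F(z)\ge P+\kappa\ell_{\max}$. Theorem 1, applied with $u_i=u_i(z)$, gives a periodic schedule that covers $P$. In each slot of the period, replace the shed set by an inclusion-minimal subset of total size at least $P$. Its total size is less than $P+\ell_{\max}$, and (2) is preserved. By Lemma 1, $Z_i\le\Gamma_i(u_i(z))\le z$.

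Since $F$ is right-continuous, the infimum defining $\hat z$ is attained whenever it is finite. This gives (3). ∎

*Proof of Corollary 1.* Apply Theorem 1 to the fractions $\bar u_i$ of $y^\circ$, which satisfy $\sum_i\ell_i\bar u_i\ge P$. The resulting schedule does not depend on the functions $C_i$. By Lemma 1, $Z_i(y)\le\Gamma_i(\bar u_i)\le Z_i(y^\circ)$. ∎

*Proof of Corollary 2.* Under Assumption 2, a flooded message reaches a new region in each block of $B$ steps until all regions have it. Flooding therefore takes at most $(n-1)B$ steps. The regions first flood the values $F_j(z_k)$, and each computes the stated root $z$.

For item 1, they next flood the pairs $(\ell_i,u_i(z))$. The region with the smallest label runs Algorithm 1 and floods the schedule. For item 2, each region runs Algorithm 1 on its own loads and sheds at least $F_j(z)-\kappa\ell_{\max}$ in every slot. In both cases the total is at least $P$, and Lemma 1 bounds the peak criticality by $z$. ∎

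## V. ILLUSTRATIVE EXAMPLES

### A. Use Cases

The dynamic CCF is explicit in the standard models. A load that tolerates at most $\tau$ consecutive outages contributes $\ell_i\tau/(\tau+1)$. A load that tolerates at most $k\le L$ outages in any $L$ slots contributes $\ell_ik/L$.

For the battery in example (d), with $\alpha,\beta>0$, the condition $\Gamma_i(u)\le z$ reads $(\alpha+\beta)\lceil uL\rceil-\beta L\le z$ for all $L$. Therefore
$$u_i(z)=\inf_{L\in\mathbb N}\frac1L\Big\lfloor\frac{z+\beta L}{\alpha+\beta}\Big\rfloor .$$
Suppose that the capacity is $\alpha+\beta$ and that $u=\beta/(\alpha+\beta)$ is irrational. Then the discharge stays within capacity exactly when the outages are $u$-spread. Real fractions and all window lengths thus arise from a single physical device.

### B. Comparison with Two Simpler Rules

*The static priority rule.* Take $4k$ unit loads and $P=3k$, and let $d$ denote the current outage duration. The first $k$ loads have criticality $d$. The other $3k$ have criticality $d/7$ for $d\le7$, and an arbitrarily large value $M>1$ for $d\ge8$. Then
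$$F(1)=\frac k2+\frac78\cdot3k=P+\frac k8 .$$
For $k\ge8\kappa$, Theorem 2 gives a rotation with peak criticality at most $1$.

Now suppose that in each slot we shed the $3k$ loads whose criticality would be lowest if they were shed. In slots 1 to 6 this rule sheds the second group. In slots 7 and 8 together, at most $2k$ of its members are served. Some load therefore reaches criticality $M$, although the margin $F(1)-P$ is a fixed fraction of the whole system.

*Independent balanced rotations.* One might give every load its own optimal sequence $\lfloor u_it+\theta_i\rfloor-\lfloor u_i(t-1)+\theta_i\rfloor$ and only stagger the phases. Suppose that $1,u_1,\dots,u_m$ are rationally independent. By Kronecker's theorem, for any phases there is a slot in which the fractional part of $u_it+\theta_i$ exceeds $u_i$ for every $i$. In that slot no load is shed at all.

## VI. CONCLUSIONS

Indivisible loads of arbitrary sizes can be rotated so that each meets its best possible outage bound on every time scale, at a total cost of a constant number of loads. Hence the reduction of load shedding to the root of a cumulative criticality function extends from fixed criticalities to all monotone history-dependent ones. The margin is optimal up to a constant factor.

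We have not optimized $\kappa$, and the proof gives a value in the thousands. The guarantee is therefore informative for large populations of small loads, such as individually switched meters, and not for a few hundred feeders. The model has a constant deficit and a single power-balance constraint. The best value of $\kappa$ remains open, as do extensions to line-flow limits and to varying deficits.

## APPENDIX

*Proof of Lemma 1.* Item 1. If $u\le u'$, then $\omega^{u,H}\preceq\omega^{u',H}$, so $\Gamma_i$ is nondecreasing. Also $\Gamma_i(0)=0$. For fixed $H$ and $u>0$, we have $\omega^{u',H}=\omega^{u,H}$ for all $u'<u$ close enough to $u$. Hence $\Gamma_i(u)=\sup_{u'<u}\Gamma_i(u')$. It follows that $\{u:\Gamma_i(u)\le z\}=[0,u_i(z)]$, and $u_i(\cdot)$ is nondecreasing. If $z_k\downarrow z$ and $u=\lim_ku_i(z_k)$, then $\Gamma_i(u)\le z_k$ for all $k$. So $u\le u_i(z)$, which is right-continuity.

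Item 2. If $y_i$ is $u$-spread, then $\omega^i(t)\preceq\omega^{u,t}$ for every $t$.

Item 3. We may assume $\bar u_i>0$. Fix $0\le u<\bar u_i$ and $H\in\mathbb N$. The sequence $X(t)=\sum_{s\le t}y_i(s)-ut$ is unbounded above. So there is $t\ge H$ with $X(t)\ge X(s)$ for all $0\le s\le t$. For $L\le H$, the integer $Y_L(\omega^i(t))$ is then at least $uL$, and hence at least $\lceil uL\rceil$. Thus $\omega^{u,H}\preceq\omega^i(t)$, and $Z_i(y)\ge C_i(\omega^{u,H})$. Take the supremum over $H$ and let $u\uparrow\bar u_i$. ∎

*Proof of Lemma 2.* Since $\lfloor a+b\rfloor-\lfloor a\rfloor\le\lceil b\rceil$ for all real $a,b$, we have
$$N(t+L)-N(t)\le\lceil vL+\sigma\rceil\le\lceil uL\rceil .$$
If $\sigma\le v$, then $N(t+1)\ge\lfloor vt+\theta+v\rfloor\ge N(t)$. So $y$ is the sequence of increments of $N$, and the displayed bound shows that it is binary and $u$-spread. Otherwise $\sigma=0$ and $v<0$. Then $N$ is nonincreasing and $y$ is identically zero. ∎

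*Proof of Lemma 3.* Let there be $r$ vectors. The polytope $\{p\in[0,1]^r:\sum_k(2p_k-1)a_k=0\}$ contains $(\frac12,\dots,\frac12)$. Take a vertex $p$, which has at most $d$ non-integer coordinates. Truncate these to $q$ binary digits, where $d2^{-q}\le\frac12$. This moves $\sum_kp_ka_k$ by at most $\frac12$.

For $s=q,\dots,1$, consider the at most $d$ coordinates that are odd multiples of $2^{-s}$. Add $\pm2^{-s}$ to them, with signs given by Proposition 1. All coordinates stay in $[0,1]$ and become multiples of $2^{1-s}$, while $\sum_kp_ka_k$ moves by at most $2^{-s}K_0\sqrt d$.

At the end $p\in\{0,1\}^r$, and the signs $\varepsilon_k=2p_k-1$ satisfy $|\sum_k\varepsilon_ka_k|_\infty\le1+2K_0\sqrt d\le K\sqrt d$. ∎
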